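\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Transition Graph Properties and the Complexity of Loop-Free Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Transition Graphs and Loop-Free Updates}
\institute{}
\maketitle

\begin{abstract}
A loop-free update replaces one deterministic transition policy by another in asynchronous rounds, so that every object can reach the target at every moment. The transition graphs of both policies are trees oriented to the target, and the number of rounds is to be minimized. With $n$ classes, $n$ rounds always suffice, while the best known hardness result excludes only approximation ratios below $3/2$. We close this gap: for every $\varepsilon>0$ it is NP-hard to decide whether four rounds suffice or more than $n^{1-\varepsilon}$ are needed. When both trees are paths, we determine the complexity for every fixed number $k$ of rounds, answering a question of Foerster, Schmid and Vissicchio. The problem is NP-complete for each $k\ge4$. For $k=3$, a case reported in the literature as NP-complete, it is solvable in linear time. The proofs rest on the structure of transition graphs with a target class.
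\end{abstract}

\section{Introduction}

This paper is concerned with replacing one working policy by another. In the target class classification model of Aslanyan and Sahakyan \cite{AS}, an action attached to each class moves its objects to a next class, and a policy is successful when all objects arrive at one target class. Their analysis gives a structural test of success. The transition graph must be a single tree oriented to the target, any part cut off from the target carries a cycle, and in a union of several policies the successful part can be collected layer by layer from the target. We apply this idea to a problem that is not considered in \cite{AS}.

Two successful policies are given, an old one and a new one. The classes are switched from the first to the second in rounds. Within a round the switches take effect in an unknown order, and every mixed policy that may arise has to be successful. We call the minimization of the number of rounds the Loop-Free Update ({\bf LFU}) problem.

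The applied origin of {\bf LFU} is destination-based routing \cite{FB,MW}, where the classes are routers, the objects are packets, and the requirement is known as strong loop freedom. For $n$ classes there is always a schedule with $n$ rounds, and to our knowledge no approximation ratio $o(n)$ is known. The strongest hardness result is recent: Foerster \cite{F} showed that the existence of a two-round schedule is NP-hard to decide, which excludes ratios below $3/2$. We exclude the ratio $n^{1-\varepsilon}$, so the trivial schedule already has the best possible exponent.

The most studied special case, in which both trees are paths, was introduced by Ludwig, Marcinkowski and Schmid \cite{LMS}. Two rounds are easy there, and three rounds are stated to be NP-complete in \cite{FLMS,LMS}. The survey \cite{FSV} lists as open whether the problem is NP-hard for the other values $k>3$. We prove that it is, for every fixed $k\ge4$. For $k=3$, however, the layer construction gives a linear-time algorithm. This conflicts with the published statement unless P${}={}$NP, and we comment on it after the proof.

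Several neighbouring models should be distinguished from ours. The first maximizes the number of classes switched in one round, which is NP-hard \cite{ALMS,FW}. The second, relaxed loop freedom, protects only the objects that start at a given source, and then $O(\log n)$ rounds suffice for paths \cite{LMS}. The third attaches a version tag to each object, so that the two policies are never mixed \cite{RFRSW}.

Section 2 defines the problem and collects the supporting statements $P1$--$P5$. Section 3 recalls two earlier results, $T1$ and $T2$, and proves three new ones: Theorem \ref{trees} on trees, and Theorems \ref{three} and \ref{four} on paths. Section 4 says what remains open.

\section{The {\bf LFU} problem and the related technique}

Let $V$ be a set of $n$ classes, and let $v_0\notin V$ be the target. A \emph{policy} is a map $p:V\to V\cup\{v_0\}$, and its transition graph has the arcs $v\to p(v)$. The \emph{track} of $v$ is the sequence $v,p(v),p(p(v)),\ldots$, stopped at $v_0$. The policy is \emph{valid} if every track reaches $v_0$.

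An instance of {\bf LFU} is a pair $(f,g)$ of valid policies. We call $v\to f(v)$ the \emph{old} arc and $v\to g(v)$ the \emph{new} arc of $v$. A \emph{state} is a set $S\subseteq V$ of updated classes. It is identified with the policy that equals $g$ on $S$ and $f$ elsewhere. For a map $\tau:V\to\{1,\ldots,k\}$ put $S_t=\{v:\tau(v)\le t\}$. The \emph{states of round $t$} are the sets $S$ with $S_{t-1}\subseteq S\subseteq S_t$. The map $\tau$ is a \emph{schedule} with $k$ rounds if all states of all rounds are valid. Empty rounds are allowed, and the least possible $k$ is denoted by $r(f,g)$.

The instance is a \emph{path pair} if the graphs of $f$ and $g$ are directed paths through all of $V$, from a common source $s$ to $v_0$. This is the model of \cite{LMS}, in which only the nodes common to both routes are kept. Three tasks arise:
\begin{itemize}
\item {\bf Validation} Check whether a given map $\tau$ is a schedule.
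\item {\bf Decision} For a fixed $k$, determine whether $r(f,g)\le k$.
\item {\bf Optimization} Find a schedule whose number of rounds is within a guaranteed ratio of $r(f,g)$.
\end{itemize}
The first task is easy by $P2$ below. The other two are the subject of this paper.

\subsection{Round graphs, definitions, properties}

\subsubsection{Transition Graphs}
A \emph{trap} of a policy $p$ is a nonempty set $X\subseteq V$ with $p(X)\subseteq X$. The graph of a policy consists of a tree oriented to $v_0$ and, possibly, further components with one cycle or loop each \cite[Theorem 1]{AS}. We use this in the following form.

{\bf P1.} A policy is valid if and only if it has no trap, and if and only if its graph has no cycle. Two tracks that meet coincide from that point on.

The \emph{round graph} $G_t$ of $\tau$ contains the old arcs of the classes with $\tau(v)\ge t$ and the new arcs of the classes with $\tau(v)\le t$. It is the union of the graphs of all states of round $t$, so it is a transition graph with many classifiers in the sense of \cite{AS}. A simple cycle of $G_t$ uses only one outgoing arc at each of its classes, and therefore occurs in one of these states. This gives the usual criterion.

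{\bf P2.} The map $\tau$ is a schedule if and only if all its round graphs are acyclic.

Update one class per round, in the order of the distance to $v_0$ in the graph of $g$ \cite{FB,MW}. The track of an updated class then consists of updated classes, and any other track follows $f$ until it meets an updated class or $v_0$. Hence:

{\bf P3.} A schedule with $n$ rounds exists and can be found in linear time.

A \emph{line} is a sequence of classes $z_1,\ldots,z_\ell$, $\ell\ge2$, with $f(z_j)=z_{j+1}$ and $g(z_{j+1})=z_j$ for $j<\ell$. It is the standard example of a slow update \cite{LMS}. Only two arcs leave it, the new arc of its first class and the old arc of its last class. In a given state a line is \emph{idle} if none of its classes is updated, \emph{done} if all are, and \emph{busy} otherwise. If $\tau(z_{j+1})\le\tau(z_j)$, then $G_{\tau(z_j)}$ has a cycle of length two. Hence:

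{\bf P4.} In every schedule $\tau(z_1)<\cdots<\tau(z_\ell)$. In each state of each round, the updated classes of a line form an initial segment.

\subsubsection{Directed Graphs}
An \emph{in-branching} (\emph{out-branching}) is a spanning tree oriented towards (away from) its root. Let $D$ be a digraph with four distinct terminals $s_1,t_1,s_2,t_2$. A \emph{linkage} is a pair of vertex-disjoint directed paths, from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Both of our reductions start from the theorem of Fortune, Hopcroft and Wyllie \cite{FHW}.

{\bf P5.} It is NP-complete to decide whether $D$ has a linkage.

\section{{\bf LFU} Graph Properties}

In a path pair, call a class $v$ \emph{forward} if $g(v)$ comes after $v$ on the old path, and \emph{co-forward} if $f(v)$ comes after $v$ on the new path. The two earlier results closest to ours, from \cite{LMS} and \cite{F} respectively, are as follows.

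{\bf T1.} For a path pair and a map $\tau$ with $k$ rounds, $G_1$ is acyclic if and only if all classes of round $1$ are forward, and $G_k$ is acyclic if and only if all classes of round $k$ are co-forward.

{\bf T2.} For general instances it is NP-hard to decide whether $r(f,g)\le2$.

Statement $T1$ holds because $G_1$ contains the whole old path and $G_k$ the whole new path. It settles $k=1,2$ for path pairs. Our theorems do not use $T2$.

We begin with general instances. The construction is a row of cells with the target at both ends. The old policy moves objects to the right, and the new one moves them to the left. If a cell can carry both directions at once, all cells are reversed together. If it cannot, they must be reversed one at a time, since otherwise a trap appears between two of them. Copies of a linkage instance have been used before to create polynomial gaps, for disjoint paths \cite{GKRSY} and for longest paths \cite{BHK}.

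\begin{theorem}\label{trees}
For every fixed $0<\varepsilon<1$ it is NP-hard to distinguish instances with $r(f,g)\le4$ from instances with $r(f,g)>n^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
From a digraph $D$ with terminals and an integer $m\ge2$ we build an instance with $r(f,g)\le4$ if $D$ has a linkage, and $r(f,g)\ge m$ if it has none.

$\alpha)$ \emph{The cells.} Delete the arcs leaving $t_1$ and $t_2$. Replace each vertex $w$ of out-degree $d>2$ by a path $w=w_1\to\cdots\to w_{d-1}$, in which $w_j$ takes the $j$th outgoing arc and $w_{d-1}$ also takes the last one. Incoming arcs stay at $w_1$. Add loops at the vertices other than $t_1,t_2$ that have out-degree below two. These changes do not affect the existence of a linkage. Now every vertex $w$ of $W=V(D)\setminus\{t_1,t_2\}$ has exactly two outgoing arcs, $e_0(w)$ and $e_1(w)$.

Cell $i$, for $1\le i\le m$, consists of two \emph{gates} $x_i,y_i$, its own copy of $W$, and its own two \emph{guards} $a_e,b_e$ for each arc $e$ of $D$. Put $x_{m+1}=y_0=v_0$. The policies on cell $i$ are
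\[
\begin{array}{c|ccccc}
v & \quad x_i\quad & \quad y_i\quad & \quad w\in W\quad & \quad a_e\quad & \quad b_e\\ \hline
f(v) & s_1 & x_{i+1} & a_{e_0(w)} & y_i & \mathrm{head}(e)\\
g(v) & y_{i-1} & s_2 & a_{e_1(w)} & b_e & x_i
\end{array}
\]
where the head $t_1$ is read as $x_{i+1}$ and the head $t_2$ as $y_{i-1}$. Thus every arc leaving cell $i$ ends at $x_{i+1}$ or at $y_{i-1}$, and these two are distinct. A cell has $c=5|W|+2$ classes, and $n=mc$.

\medskip
$\beta)$ \emph{Both policies are valid.} Under $f$, the track of $x_i$ passes through $s_1$, a guard and $y_i$ to $x_{i+1}$. Every class of cell $i$ reaches $x_{i+1}$ or $y_{i-1}$, and the latter is either $v_0$ or is sent to $x_i$. So all tracks end at $v_0$. Under $g$, every class of cell $i$ reaches $x_i$ and then $y_{i-1}$, so all tracks end at $y_0=v_0$.

\medskip
$\gamma)$ \emph{A linkage gives four rounds.} Let $P$ be the set of arcs of the two paths. In all cells simultaneously, update
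\begin{itemize}
\item in round 1: $a_e$ for $e\in P$, $b_e$ for $e\notin P$, and each $w$ with $e_1(w)\in P$;
\item in round 2: $y_i$, and $a_e$ for $e\notin P$;
\item in round 3: $x_i$;
\item in round 4: $b_e$ for $e\in P$, and each $w$ with $e_1(w)\notin P$.
\end{itemize}
For $e\notin P$, the arc $b_e\to\mathrm{head}(e)$ belongs only to $G_1$, while $a_e\to b_e$ does not belong to $G_1$. So in every round graph only the arcs of $P$ can be traversed to their heads. As $P$ is acyclic, every cycle of a round graph must contain a gate.

The next table lists the gates (or $v_0$) that a walk from a gate can reach first.
\[
\begin{array}{c|c|c|l}
 & \text{from }x_i & \text{from }y_i & \text{ order of the gates}\\ \hline
G_1 & y_i,\ x_{i+1} & x_{i+1} & \ x_1,y_1,x_2,y_2,\ldots,x_m,y_m\\
G_2 & x_{i+1} & \ x_{i+1},\ y_{i-1}\ & \ y_m,\ldots,y_1,x_1,\ldots,x_m\\
G_3 & \ x_{i+1},\ y_{i-1}\ & y_{i-1} & \ x_1,\ldots,x_m,y_m,\ldots,y_1\\
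G_4 & y_{i-1} & x_i,\ y_{i-1} & \ y_m,x_m,\ldots,y_2,x_2,y_1,x_1
\end{array}
\]
To check it, note that a walk from $s_j$ which has not met a gate visits $W$ only along the $j$th path, because the paths are disjoint. In $G_1$ such a walk may turn off to $y_i$. It cannot turn off to $x_i$, since the guards $b_e$ with $e\notin P$ have no incoming arcs. In $G_2$ and $G_3$, each class of $W$ on the two paths and each guard of $P$ has only the arc along its path. In $G_4$ the walk may turn off to $x_i$, but no guard $a_e$ still has its arc to $y_i$.

In each row, every listed step goes forward in the given order, with $v_0$ placed last. So the four round graphs are acyclic, and $r(f,g)\le4$ by $P2$.

\medskip
$\delta)$ \emph{Without a linkage no cell carries both directions.} Fix any state. Let $X_i$ and $Y_i$ be the sets of classes of cell $i$ visited by the tracks of $x_i$ and $y_i$, respectively, before they first leave the cell. Call the cell \emph{right-open} if the track of $x_i$ first leaves it to $x_{i+1}$, and \emph{left-open} if the track of $y_i$ first leaves it to $y_{i-1}$. Both properties depend only on the part of the state inside the cell.

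Suppose that a cell has both properties. The two tracks leave it at different points, so $X_i\cap Y_i=\emptyset$ by $P1$. Neither track repeats a class before leaving. Hence neither meets $x_i$ or $y_i$ between its start and its exit. The first track begins with $x_i\to s_1$ and the second with $y_i\to s_2$, since the other arcs of the gates leave the cell on the wrong side. After that, both must use the new arc of every $a_e$ and the old arc of every $b_e$ that they visit. They therefore trace disjoint paths of $D$ from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

\medskip
$\epsilon)$ \emph{The cells are reversed one at a time.} Assume that $D$ has no linkage. Suppose that in some state cell $i+1$ is left-open and cell $i$ is not. By $\delta)$, cell $i+1$ is not right-open. So the state maps $Y_i$ into $Y_i\cup\{x_{i+1}\}$ and $X_{i+1}$ into $X_{i+1}\cup\{y_i\}$, and $Y_i\cup X_{i+1}$ is a trap. Consequently, in a valid state $S$ the left-open cells form an initial segment $1,\ldots,\lambda(S)$.

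We have $\lambda(\emptyset)=0$ and $\lambda(V)=m$. Suppose that $\lambda(S_t)\ge\lambda(S_{t-1})+2$ in some schedule, and put $i=\lambda(S_{t-1})+1$. Take the state of round $t$ in which only the updates of cell $i+1$ have taken effect. There cell $i+1$ is left-open and cell $i$ is not, so this state is invalid. Thus $\lambda$ grows by at most one per round, and $r(f,g)\ge m$.

Finally take $m=c^K$ with $K=\lceil1/\varepsilon\rceil$. The instance has polynomial size, and $n^{1-\varepsilon}=c^{(K+1)(1-\varepsilon)}<m$. The theorem follows from $P5$. $\square$
\end{proof}

By Theorem \ref{trees}, applied with $\varepsilon/2$, no polynomial algorithm has ratio $n^{1-\varepsilon}$ unless P${}={}$NP, whereas $P3$ gives ratio $n$. Point $\epsilon)$ does not use that a class is switched only once, so the same holds if classes may be switched back.

Under the Exponential Time Hypothesis the bound is sharper. The reduction in \cite{FHW} has linear size, so by \cite{IPZ} the hypothesis gives a constant $\eta>0$ for which the linkage problem cannot be solved in time $O(2^{\eta c})$. Take $m=\lceil2^{\mu c}\rceil$ with a small constant $\mu>0$. Then $n/\log_2n\le m/\mu$, so a polynomial algorithm with ratio $o(n/\log n)$ would separate $4$ from $m$ in time $2^{O(\mu c)}$. No such algorithm can therefore exist.

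For general instances, the decision task for every fixed $k\ge2$ is settled by $T2$ and a simple padding. Subdivide the new arc of each $v$ by a class whose old arc returns to $v$. The added classes can all be updated in round 1, and no original class can, so $r$ grows by exactly one. This padding does not preserve path pairs, to which we now turn. For them, the middle one of three rounds can be built in layers from the target, like the component $G_0$ in \cite[Theorem 2]{AS}.

\begin{theorem}\label{three}
For a path pair, one can decide in time $O(n)$ whether $r(f,g)\le3$, and find a schedule with three rounds if one exists.
\end{theorem}

\begin{proof}
$\alpha)$ \emph{The procedure.} Start with $R=\{v_0\}$. As long as possible, add to $R$ a class $v\notin R$ that satisfies one of the following conditions, and let $\tau(v)$ be the number of that condition:
\begin{enumerate}
\item $v$ is forward and $g(v)\in R$;
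\item $f(v)\in R$ and $g(v)\in R$;
\item $v$ is co-forward and $f(v)\in R$.
\end{enumerate}
A class needs to be examined only when $f(v)$ or $g(v)$ enters $R$, so the time is $O(n)$. We show that $r(f,g)\le3$ if and only if all classes are added.

\medskip
$\beta)$ \emph{Sufficiency.} Suppose that all classes are added. The graphs $G_1$ and $G_3$ of $\tau$ are acyclic by $T1$. In $G_2$, a class of round 1 has only its new arc, a class of round 3 has only its old arc, and a class of round 2 has both. So every arc of $G_2$ leads to an element that entered $R$ earlier, and $G_2$ is acyclic. By $P2$, $\tau$ is a schedule.

\medskip
$\gamma)$ \emph{Necessity.} Let $\tau'$ be a schedule with three rounds, and suppose that the procedure stops with $V\setminus R\ne\emptyset$. The second round graph of $\tau'$ is acyclic, so some $v\in V\setminus R$ has all its arcs in that graph leading into $R$. If $\tau'(v)=1$, then $g(v)\in R$ and $v$ is forward by $T1$. If $\tau'(v)=3$, then $f(v)\in R$ and $v$ is co-forward by $T1$. If $\tau'(v)=2$, then $f(v),g(v)\in R$. In each case $v$ could have been added, a contradiction. $\square$
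\end{proof}

A comment is needed on the relation to \cite{FLMS,LMS}. The division of the classes by the directions of their arcs is due to those papers, as is the reduction of three rounds to a choice of arcs for the middle round. They state that this choice is NP-hard. The observation added here is that the two alternatives of each choice leave the same vertex, so the choice is an ordinary AND/OR reachability problem. Unless P${}={}$NP, the hardness statement cannot hold for path pairs as defined in Section 2. We do not analyse the published reduction, and we do not use it. The next theorem proves hardness independently, from four rounds on.

\begin{theorem}\label{four}
For every fixed $k\ge4$ it is NP-hard to distinguish path pairs with $r(f,g)\le k$ from path pairs with $r(f,g)\ge\lfloor3k/2\rfloor-1$. In particular, deciding $r(f,g)\le k$ for path pairs is NP-complete, and no polynomial algorithm for path pairs has a constant ratio below $3/2$ unless P${}={}$NP.
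\end{theorem}

\begin{proof}
Put $h=\lfloor k/2\rfloor\ge2$, and let $D$ be a digraph with terminals.

$\alpha)$ \emph{An auxiliary digraph.} This point follows Thomassen's hardness proof for arc-disjoint in- and out-branchings (see \cite{BJ}). Split each vertex $w$ of $D$ into an arc $w'\to w''$, and replace each arc $u\to w$ by $u''\to w'$. Write $\sigma=s_2'$ and $\theta=t_1''$. Add a root $\rho$ with the arcs $\rho\to s_1'$ and $t_2''\to\rho$. For each vertex $u\notin\{\rho,\sigma\}$ add an arc $u\to\sigma$, the \emph{drain of $u$}. For each $u\notin\{\rho,\theta\}$ add an arc $\theta\to u$, the \emph{feed of $u$}. Parallel arcs are kept distinct. The resulting digraph $F$ has two properties.

\smallskip
(A) \emph{If $F$ has arc-disjoint paths $Q_1$ from $\rho$ to $\theta$ and $Q_2$ from $\sigma$ to $\rho$, then $D$ has a linkage.}

Indeed, $Q_2$ uses the only arc leaving $\sigma$, and $Q_1$ uses the only arc entering $\theta$. So $Q_1$ avoids $\sigma$, $Q_2$ avoids $\theta$, and neither path uses a drain or a feed. They project to paths of $D$ from $s_1$ to $t_1$ and from $s_2$ to $t_2$. A common vertex $w$ of these would give a common arc $w'\to w''$.

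\smallskip
(B) \emph{If $D$ has a linkage, then $F$ has an out-branching $T^+$ and an in-branching $T^-$, arc-disjoint and rooted at $\rho$, such that for every $u\ne\rho$: if an arc of $T^-$ enters $u$, then the feed of $u$ is in $T^+$; and if an arc of $T^+$ leaves $u$, then the drain of $u$ is in $T^-$.}

Indeed, the linkage gives paths $Q_1,Q_2$ without drains and feeds that share only the vertex $\rho$. Let $T^+$ consist of $Q_1$ and the feeds of the vertices outside $Q_1$. Let $T^-$ consist of $Q_2$ and the drains of the vertices outside $Q_2$. All arcs of $T^-$ end on $Q_2$, and all arcs of $T^+$ start on $Q_1$, which gives the two conditions.

\medskip
$\beta)$ \emph{Rings and relays.} For each arc $e$ of $F$ take a line $L_e$ with $h$ classes. Its first class $e^-$ is a \emph{port} of the tail of $e$, and its last class $e^+$ is a port of the head of $e$. The \emph{outer arc} of a port is the one that leaves the line, that is, the new arc of $e^-$ or the old arc of $e^+$.

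For $u\ne\rho$, arrange the ports of $u$ in a cyclic order, the \emph{ring} of $u$. First come the ports of the arcs leaving $u$, beginning with the drain of $u$ if it exists. Then come the ports of the arcs entering $u$, beginning with the feed of $u$ if it exists. We connect the outer arc of each port to the next port of its ring, and the outer arcs of the two ports of $\rho$ to $v_0$. Each connection is a separate \emph{link}, made of relays as follows.

A \emph{relay} is a line with $k-1$ classes, of one of two kinds.
\begin{itemize}
\item An \emph{early} relay is entered at its first class by an old arc, and the link continues by the new arc of that class.
\item A \emph{late} relay is entered at its last class by a new arc, and the link continues by the old arc of that class.
\end{itemize}
The other arc leaving a relay goes to $v_0$. A link consists of two or three relays of alternating kinds, the first kind being determined by the outer arc. Their number is chosen so that a link to a port $e^-$ ends with an old arc, and a link to a port $e^+$ ends with a new arc. A link to $v_0$ has two relays.

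Consider a state in which the updated part of every line is an initial segment. A busy relay passes a track on along its link. So, as long as it meets only busy relays, a track moves round a ring, with two exceptions.
\begin{itemize}
\item If it arrives at $e^-$ and $L_e$ is idle, it runs to $e^+$ and takes the outer arc there. This is a \emph{move along} $e$.
\item If it arrives at $e^+$ and $L_e$ is done, it runs to $e^-$ and takes the outer arc there. This is a \emph{move against} $e$.
\end{itemize}

\medskip
$\gamma)$ \emph{Forming the two paths.} Each class now has at most one incoming old arc and at most one incoming new arc. Between lines, old arcs only go forward in the order: late relays, lines $L_e$, early relays. New arcs only go forward in the opposite order. Hence the old arcs split the classes into disjoint paths $A_1,\ldots,A_p$, each followed by $v_0$, and the new arcs split them into such paths $B_1,\ldots,B_q$. In both lists, put first the paths that contain a line $L_e$.

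Add a source $s$ and \emph{connectors} $c_1,\ldots,c_p,d_1,\ldots,d_q$. The path pair is
\[
\begin{array}{ll}
f:&\ s,\ A_1,c_1,\ A_2,c_2,\ \ldots,\ A_p,c_p,\ d_1,\ldots,d_q,\ v_0;\\
g:&\ s,\ B_1,d_1,\ B_2,d_2,\ \ldots,\ B_q,d_q,\ c_1,\ldots,c_p,\ v_0.
\end{array}
\]
The only change to $\beta)$ is that the arcs into $v_0$ now end at connectors.

The source and all $c_i$ are forward. So is the first class of a late relay, since its new arc ends at some $d_j$. The new arc of a port $e^-$ enters a late relay that is followed in its link by an early one. These two relays form one of the paths $A_i$, and this path contains no line $L_e$. So every port $e^-$ is forward. Symmetrically, all $d_j$, the last classes of the early relays and all ports $e^+$ are co-forward.

\medskip
$\delta)$ \emph{A linkage gives $k$ rounds.} Take $T^+$ and $T^-$ from (B). Update $s$ and all $c_i$ in round 1, and all $d_j$ in round $k$. Update the classes of each line in their order, in the following rounds:
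\[
\begin{array}{l|l}
\text{late relay} & \ 1,\ldots,k-1\\
\text{early relay} & \ 2,\ldots,k\\
L_e,\ e\in T^+ & \ 1,\ldots,h\\
L_e,\ e\in T^- & \ k-h+1,\ldots,k\\
L_e,\ e\notin T^+\cup T^-\ & \ 1,\ldots,h-1\text{ and }k
\end{array}
\]
The graphs $G_1$ and $G_k$ are acyclic by $\gamma)$ and $T1$.

Consider a state of a round $t$ with $2\le t\le k-1$. All $c_i$ are updated and no $d_j$ is, so the track of every connector reaches $v_0$. An early relay is idle or busy, and a late relay is busy or done. In either case, a track that enters a relay which is not busy runs through it to a connector. Every track leaves the line in which it starts, and $s$ has no incoming arcs. It is therefore enough to show that the rules of $\beta)$ lead from any point of a ring to a port of $\rho$. Among the lines $L_e$, only those of $T^-$ can be idle, and only those of $T^+$ can be done.

Let $t\le k-h$. Then all lines of $T^-$ are idle. A track leaves the ring of $u$ within one turn, either along the arc of $T^-$ leaving $u$ or against the arc of $T^+$ entering $u$. Suppose that it came to $u\ne\rho$ along an arc of $T^-$. By (B), the arc of $T^+$ entering $u$ is the feed of $u$. By the order of the ring, the track meets the port of the arc of $T^-$ leaving $u$ before it can return to the port of this feed. So its next move is again along $T^-$. Thus a track makes some moves against $T^+$ and afterwards only moves along $T^-$. Both sequences are finite, and it arrives at $\rho$.

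Let $t>k-h$. Then $t>h$, and all lines of $T^+$ are done. Again a track leaves each ring within one turn. Suppose that it came to $u\ne\rho$ against an arc of $T^+$. By (B), the arc of $T^-$ leaving $u$ is the drain of $u$. The track meets the port of the arc of $T^+$ entering $u$ before it can return to the port of this drain. So it makes some moves along $T^-$, afterwards only moves against $T^+$, and arrives at $\rho$. Hence $r(f,g)\le k$.

\medskip
$\epsilon)$ \emph{A short schedule gives a linkage.} Let $\tau$ be a schedule with $K=k+h-2$ rounds. By $P4$, a line with $\ell$ classes satisfies
\[
\tau(z_1)\le K-\ell+1,\qquad \tau(z_\ell)\ge\tau(z_1)+\ell-1\ge\ell .
\]
Let $C_t$ be the state of round $t$ obtained from $S_{t-1}$ by adding only the first classes of lines that are updated in round $t$. It is valid. In $C_t$, a line is idle if and only if $\tau(z_1)>t$, and done if and only if $\tau(z_\ell)<t$. We use the states $C_h$ and $C_{k-1}$.

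A relay has $\tau(z_1)\le h$ and $\tau(z_\ell)\ge k-1$, so it is busy in both states. A line $L_e$ has $\tau(e^+)\ge h$ and $\tau(e^-)\le k-1$, so it is not done in $C_h$ and not idle in $C_{k-1}$. Let $E_1$ be the set of arcs whose lines are done in $C_{k-1}$, and let $E_2$ be the set of arcs whose lines are idle in $C_h$. For $e\in E_2$ we have $\tau(e^+)\ge(h+1)+(h-1)\ge k-1$. Hence $E_1\cap E_2=\emptyset$.

Since all relays are busy, a track that starts in a ring can get to a connector, and so to $v_0$, only through a port of $\rho$. In $C_h$ it changes rings only along arcs of $E_2$. Starting it in the ring of $\sigma$, we find a path from $\sigma$ to $\rho$ in $E_2$. In $C_{k-1}$ it changes rings only against arcs of $E_1$. Starting it in the ring of $\theta$, we find a path from $\rho$ to $\theta$ in $E_1$. By (A), $D$ has a linkage.

So without a linkage $r(f,g)\ge K+1=\lfloor3k/2\rfloor-1>k$. The construction has polynomial size, and hardness follows from $P5$. Membership in NP follows from $P2$, and the bound on the ratio by taking $k$ large. $\square$
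\end{proof}

\section{Conclusion}

The replacement of one successful policy by another has been studied through the traps and layers of the mixed transition graphs. For general trees, the number of rounds cannot be approximated within $n^{1-\varepsilon}$ unless P${}={}$NP, even on instances where four rounds suffice. For path pairs, the existence of a schedule with $k$ rounds is decidable in linear time for $k\le3$ and is NP-complete for every fixed $k\ge4$.

Two related questions are not settled here. The best approximation ratio for path pairs remains between $3/2$ and $n$, because the cells of Theorem \ref{trees} merge many tracks at their gates and a path cannot do this. We also do not know how short a schedule can be found efficiently for general instances that admit two or three rounds.

\end{document}
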